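# On the Capacity of the N-Relay Gaussian Diamond Channel with a Symmetric Conferencing Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Gaussian diamond channel with a single-antenna source and $N$ relays, which reach the destination over orthogonal noiseless links. The relays confer for any number of rounds over a network of arbitrary topology, each link having the same rate in both directions. Let $\widehat C$ be the cut-set bound evaluated after the signal-to-noise ratio (SNR) of each relay is multiplied by its max-flow to the destination, capped at one. We show that the capacity differs from $\widehat C$ by at most $\log\log N+O(\log(\widehat C+3))$, whereas the ordinary cut-set bound can be off by nearly $\log N$. For a chain of equally strong relays with equal link rates, we determine the capacity to within a universal constant. This shows that the term $\log\log N$ is needed in the general result. One-side conferencing is optimal to within a constant on the chain, but can lose an unbounded amount on other networks.

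## I. Introduction

Relays that hear the same transmitter can combine their signals coherently if they can exchange them. When the exchange takes place over rate-limited links, the basic question is how much of the combining gain survives.

The diamond channel was introduced in [1]. For $N$ relays without conferencing, its capacity was approximated within a constant for equal channel gains [2], and within $O(\log N)$ for arbitrary gains [3]. For general Gaussian networks, no algorithm can approximate the capacity within $o(\log N)$, even with bounded gains [4]. Bounds tighter than the cut-set bound are known for one relay [5]–[7] and for two relays without conferencing [8].

Conferencing goes back to Willems [9], and has been studied in small relay networks in [10]–[13]. Our starting point is the work of Huang and Cui [14] on two alternating relays. They asked what conferencing rates bring the achievable rate up to the cut-set bound. They also showed that, for decode-and-forward, using one direction of the conferencing link (*one-side* conferencing) is as good as using both (*two-side* conferencing).

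With many relays, the same questions arise for multihop fronthaul [15] and serially connected antennas [16], [17], where the work has concentrated on achievable schemes. To our knowledge, the best general guarantee is a gap of $\log(N+1)+1$ to the cut-set bound, obtained from noisy network coding [18] with the coarse quantization of [3]. But the entire gain from combining $N$ signals is at most $\log N$. That guarantee therefore cannot tell whether a given conferencing network delivers all of the gain or none of it.

The main contributions of this paper are as follows. They assume one source antenna, orthogonal noiseless relay-to-destination links, and symmetric conferencing rates.

1. For every topology and all SNRs and link rates, the capacity $C$ satisfies
$$\widehat C-\log\log N-5\log(\widehat C+3)-11\le C\le \widehat C+\log\log N+5,$$
where $\widehat C$ is the explicit quantity in (2). The gap is $O(\log\log N)$ whenever the SNRs are at most polynomial in $N$. A similar result holds for alternating relays.

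2. For a chain of $N$ relays with SNR $\gamma$ and link rate $c$,
$$C=\min\Big\{c,\ \log\Big(1+N\gamma\min\Big\{1,\frac{c}{\log N}\Big\}\Big)\Big\}+O(1),$$
uniformly in $N,\gamma,c$, and one-side conferencing attains this. Consequently, the coefficient of $\log\log N$ in the general lower bound is optimal.

3. There are networks in which one-side conferencing loses at least $(1-o(1))\log\log N$, whatever code is used.

The upper bounds build on the use of reverse hypercontractivity by Liu and Özgür [6], which we extend from one relay to nested groups of interacting relays. The factor $\log N$ for the chain is a channel-coding counterpart of the memory lower bounds for the coin problem [19], [20], although our proof does not use those results. The lower bounds use in-network combining, as in [15], and polymatroid intersection, as in [3].

Section II gives the model. Section III treats arbitrary topologies, and Section IV treats the chain. Section V presents two examples, and Section VI concludes.

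*Notation*: Logarithms are natural, $\mathcal C(x)=\log(1+x)$, and $[N]=\{1,\dots,N\}$ with $N\ge3$. For a vector $b$, we write $b(A)=\sum_{i\in A}b_i$. Complements are taken in $[N]$.

## II. System Model

The source maps a uniform message of rate $R$ to a codeword $X\in\mathbb C^n$ with $\|X\|^2\le n$. Relay $i$ observes
$$Y_i=\sqrt{\gamma_i}\,X+Z_i,$$
where the $Z_i$ are independent standard, i.e., $\mathcal{CN}(0,I_n)$, vectors. Relay $i$ has a noiseless link of rate $c_{ij}=c_{ji}\ge0$ to relay $j$, and one of rate $c_{id}\ge0$ to the destination $d$. The destination does not transmit.

The relays make finitely many transmissions, in an order fixed by the code. Each transmitted symbol is a function of the sender's observation and of the symbols it has received. The logarithms of the alphabet sizes used on link $(i,j)$ sum to at most $nc_{ij}$. A code is *one-side* if it uses at most one direction between each pair of relays.

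The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. Shared randomness does not change $C$, since its best value can be fixed.

For $\Omega\subseteq[N]$, let $c(\Omega)$ be the total rate of the links leaving $\Omega$, including those to $d$. The cut-set bound is
$$\overline C=\min_{\Omega\subseteq[N]}\big\{c(\Omega)+\mathcal C(\gamma(\Omega^c))\big\}.\tag{1}$$
Let $\lambda_i=\min_{\Omega\ni i}c(\Omega)$ be the max-flow from relay $i$ to $d$. Define
$$\widehat\gamma_i=\gamma_i\min\{1,\lambda_i\},\qquad 
\widehat C=\min_{\Omega\subseteq[N]}\big\{c(\Omega)+\mathcal C(\widehat\gamma(\Omega^c))\big\}.\tag{2}$$
Evaluating (2) takes $N$ max-flow computations and one submodular minimization.

Two standard facts are used throughout.

*Product property.* Partition the relays into parties, and let $\pi$ list the symbols on all links leaving a party. By induction on time, $\pi$ occurs exactly when every party, fed its incoming symbols in $\pi$, emits its outgoing symbols in $\pi$. Hence, if the parties have independent inputs, the probability of $\pi$ has one factor per party, and the inputs remain independent given $\pi$.

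*Reverse hypercontractivity* [21]. For independent standard $W,W'$, let $\mathcal T_\theta f(w)=\mathbb E f(\sqrt\theta\,w+\sqrt{1-\theta}\,W')$, so that $\mathcal T_\theta\mathcal T_{\theta'}=\mathcal T_{\theta\theta'}$. For $f\ge0$ and $0\le\theta<1$,
$$(1-\theta)\,\mathbb E\log \mathcal T_\theta f(W)\ \ge\ \log\mathbb E\big[f(W)^{1-\theta}\big].\tag{3}$$

## III. Arbitrary Conferencing Topologies

### A. Capacity Upper Bound

**Theorem 3.1.** *For every network of Section II, $C\le\widehat C+\log\log N+5$.*

The idea is to simulate the poorly connected relays from a few observations of small total SNR, without reducing the probability of correct decoding too much.

**Lemma 3.1.** *Let $B_1,\dots,B_r$ be disjoint sets of relays. Suppose that, given the codeword, the inputs (observations and local randomness) of these sets and of the set of remaining relays are independent. Let $A_j\subseteq B_j$ consist of relays that observe their true $Y_i$, with noises independent of all other inputs. Let $V=\sqrt s\,X+W$, where $s>0$ and $W$ is fresh standard noise.*

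*Then each $B_j$ can be modified to use $V$, and randomness shared within $B_j$, in place of the observations of $A_j$, so that the probability of correct decoding is at least*
$$2^{-r}\exp\Big(-\frac ns\sum_j\gamma(A_j)\,c(B_j)\Big)$$
*times its original value. Symmetry of the link rates is not needed.*

*Proof.* Let $G_j=\gamma(A_j)$ and $\theta_j=G_j/s$. We may assume $G_j>0$. The observations of $A_j$ are equivalent to
$$U_j=G_j^{-1/2}\sum_{i\in A_j}\sqrt{\gamma_i}\,Y_i=\sqrt{G_j}\,X+\text{standard noise},$$
together with an independent residual whose law does not depend on $X$.

If $\theta_j\ge1$, let $B_j$ send uniformly random symbols on all its outgoing links. If $\theta_j<1$, let it do so with probability $1/2$. Otherwise it runs its original strategy with a fresh residual, and with $U_j$ replaced by $\sqrt{\theta_j}\,V+\sqrt{1-\theta_j}\,W_j$, where $W_j$ is fresh standard noise.

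Fix the codeword and a transcript $\pi$. Let $h_j$ and $q_j(W)$ be the factors of $B_j$ in the product property before and after the modification. Then $h_j=\mathbb Ef_j(W)$, where $f_j(z)\in[0,1]$ is the probability that $B_j$ agrees with $\pi$ when the noise in $U_j$ equals $z$. For $\theta_j<1$,
$$q_j\ge\tfrac12\big(\mathcal T_{\theta_j}f_j+e^{-nc(B_j)}\big)\ge\tfrac12(\mathcal T_{\theta_j}f_j)^{1-\theta_j}e^{-n\theta_jc(B_j)}.$$
Since $f_j^{1-\theta_j}\ge f_j$, (3) gives
$$\mathbb E\log q_j\ge\log h_j-n\theta_jc(B_j)-\log2 .$$
This inequality is immediate for $\theta_j\ge1$. By Jensen's inequality, $\mathbb E\prod_jq_j\ge\exp(\sum_j\mathbb E\log q_j)$. Thus every transcript keeps at least the stated fraction of its probability, and the transcript determines the decision. ∎

**Lemma 3.2.** *A randomized decoder that sees only independent Gaussian observations of $X$ with total SNR $s$ is correct with probability at most $\exp\{n(\mathcal C(s)+1-R)\}$.*

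*Proof.* We may assume $s>0$. A sufficient statistic is $y=\sqrt s\,x+z$. Since $\|y-\sqrt s\,x\|^2\ge\|y\|^2/(1+s)-\|x\|^2$, its density is at most $\pi^{-n}e^{n}e^{-\|y\|^2/(1+s)}$ for every codeword. This function integrates to $e^n(1+s)^n$, which therefore bounds the sum of the success probabilities of all messages. ∎

*Proof of Theorem 3.1.* Regard the network as an undirected graph on $[N]\cup\{d\}$, and take a Gomory–Hu tree [23] rooted at $d$. Each tree edge has weight $c(B)$, where $B$ is the set of nodes below it, and $\lambda_i$ is the least weight on the path from $i$ to $d$.

Let $L=\lceil\log N\rceil$. For $0\le\ell\le L$, let $\mathcal B_\ell$ consist of the maximal sets lying below an edge of weight at most $e^\ell/N$. These sets partition $\{i:\lambda_i\le e^\ell/N\}$, and for $\ell<L$ each lies within a set of $\mathcal B_{\ell+1}$.

Fix $\Omega$, and let $\Omega'$ be its union with the sets of $\mathcal B_0$, so that $c(\Omega')\le c(\Omega)+1$. Replace all symbols leaving $\Omega'$ by independent uniform ones. By the product property, at least a fraction $e^{-nc(\Omega')}$ of the success probability remains. The observations in $\Omega'$ no longer affect the destination, and we set them to zero.

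Partition the relays outside $\Omega'$ with $\lambda_i<1$ into the classes
$$D_\ell=\{i\notin\Omega':\ \lambda_i<1,\ \ e^{\ell-1}/N<\lambda_i\le e^\ell/N\},\qquad 1\le\ell\le L.$$
For $\ell=1,\dots,L$ in turn, apply Lemma 3.1 to the sets $B_j\in\mathcal B_\ell$, with $A_j=B_j\cap D_\ell$ and a fresh $V_\ell$ of SNR $s_\ell=eL\,\widehat\gamma(D_\ell)$. Classes with $s_\ell=0$ observe only noise and are skipped.

The lemma is applied conditionally on $V_1,\dots,V_{\ell-1}$. Its independence hypothesis holds because every previously modified set lies within a set of $\mathcal B_\ell$. Since $c(B_j)\le e\lambda_i$ for $i\in A_j$, each step keeps at least a fraction $2^{-N}e^{-n/L}$ of the success probability.

The final system uses only $V_1,\dots,V_L$ and the observations of the relays outside $\Omega'$ with $\lambda_i\ge1$. Their total SNR is at most $eL\,\widehat\gamma(\Omega^c)$. By Lemma 3.2, every achievable rate satisfies
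$$R\le c(\Omega)+3+\mathcal C\big(eL\,\widehat\gamma(\Omega^c)\big)\le c(\Omega)+\mathcal C(\widehat\gamma(\Omega^c))+\log L+4 .$$
Finally, $L\le2\log N$. ∎

### B. Achievable Rate

**Theorem 3.2.** *For every network of Section II, $C\ge\widehat C-\log\log N-5\log(\widehat C+3)-11$.*

The source uses an i.i.d. Gaussian codebook. The relays first add their signals within small, randomly activated clusters, and then forward the sums. In this subsection, $X\sim\mathcal{CN}(0,1)$ denotes a single symbol.

A *combining scheme* is a symbol-by-symbol procedure, driven by a finite time-sharing variable $Q$ known to all nodes. At its end, certain nodes, possibly including $d$, *own* virtual observations $O_a=X+\nu_a$. Given $Q$, the $\nu_a$ have mean zero, are independent of each other and of $X$, and have variances at most $1/s_a$.

Let $m$ be the number of virtual observations owned by relays. For $S\subseteq[N]$, let $s(S)$ be the sum of $s_a$ over those owned by $S\cup\{d\}$. Both are functions of $Q$.

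The variables that a combining scheme sends over a link are i.i.d. in time under the random codebook. Lossless block coding therefore delivers them, with vanishing error, at any rate above their entropy given $Q$.

**Lemma 3.3.** *Suppose that a combining scheme leaves rates $f_{ij}$ unused, and let $f(\Omega)$ be their total over the links leaving $\Omega$. For any $K\ge1$, possibly depending on $Q$,*
$$C\ge\min_\Omega\Big\{f(\Omega)+\mathbb E\,\mathcal C\Big(\frac{s(\Omega^c)}{K+1}\Big)\Big\}-\mathbb E\Big[\frac mK\Big].$$

*Proof.* Let $\widehat O_a$ be $O_a$ plus independent $\mathcal{CN}(0,K/s_a)$ noise. With the usual discretization and power back-off, noisy network coding [18, Theorem 1] achieves
$$\min_\Omega\big\{f(\Omega)+I(X;\widehat O_{\Omega^c\cup\{d\}}|Q)-I(O_\Omega;\widehat O_\Omega|X,Q)\big\},$$
where the subscripts indicate owners. Linear estimation of $X$ shows that the second term is at least $\mathbb E\,\mathcal C(s(\Omega^c)/(K+1))$. Each virtual observation contributes at most $\mathcal C(1/K)\le1/K$ to the third. ∎

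Taking $K=N$ with no combining gives the gap $\log(N+1)+1$ quoted in Section I.

**Lemma 3.4.** *Let some relays on a subtree of the network hold signals $\sqrt{g_i}X+Z_i$, with independent standard noises and total weight $G=\sum_i g_i>0$. Choose a node of the subtree as the owner, taking $d$ if $d$ lies on it. The owner can obtain a virtual observation with $s_a=G/2$, while each edge carries, toward the owner, one variable of entropy less than $\log(15N(1+G))$.*

*Proof.* Let $\Delta^2=6G/N$, and let $\delta_i$ be independent shared dithers, uniform on the centered square of side $\Delta$. Relay $i$ rounds $(g_iX+\sqrt{g_i}Z_i+\delta_i)/\Delta$ to the nearest Gaussian integer. These integers are added exactly on their way to the owner.

After multiplication by $\Delta$, the rounding errors are independent of each other and of the signals, with variance $\Delta^2/6=G/N$. The owner subtracts the dithers and obtains $GX$ plus noise of variance at most $2G$.

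By Minkowski's inequality, each partial sum has second moment at most
$$\big(\sqrt{G^2+G}+2\sqrt G\big)^2/\Delta^2\le\tfrac32N(1+G).$$
A Gaussian-integer variable with second moment $v$ has entropy at most $\log(\pi e(v+1/6))$, which gives the claim. ∎

Exact addition prevents quantization noise from accumulating along long paths, but each sum is expensive. The next lemma shows that few sums are needed.

**Lemma 3.5.** *Let $b\ge0$ satisfy $b(A)\le\mathcal C(\widehat\gamma(A))$ for all $A\subseteq[N]$, and let $K\ge\max\{2,b([N])\}$ be an integer. There is a combining scheme that uses at most a fraction $1/K$ of each link, has $\mathbb E\,m\le K$, and satisfies*
$$\mathbb E\,\mathcal C\Big(\frac{s(S)}{K+1}\Big)\ge b(S)-\log\log N-5\log(K+1)-9\quad\text{for all }S\subseteq[N].$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.2.* Both $\phi(A)=\mathcal C(\widehat\gamma(A))$ and $c^*(A)=\min_{\Omega\supseteq A}c(\Omega)$ are polymatroid rank functions. By Edmonds' intersection theorem [23], there is $b\ge0$ with $b(A)\le\min\{\phi(A),c^*(A)\}$ for all $A$, and
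$$b([N])=\min_A\{c^*(A)+\phi(A^c)\}=\widehat C.$$
By the max-flow min-cut theorem, the network carries a flow to $d$ in which relay $i$ injects $b_i$. At least $b(\Omega)$ of this flow leaves each set $\Omega$.

Apply Lemma 3.5 with $K=\lfloor\widehat C\rfloor+2$. Then apply Lemma 3.3 with $f$ equal to $1-1/K$ times the flow. Since $f(\Omega)\ge b(\Omega)-1$, $\mathbb E[m/K]\le1$, and $b(\Omega)+b(\Omega^c)=\widehat C$, the theorem follows. ∎

*Remark 3.1.* Theorems 3.1 and 3.2 give $C/\widehat C\to1$ along every sequence of networks with $\widehat C/\log\log N\to\infty$. Moreover, opposite flows can be cancelled, as in [14]. The scheme then uses one direction of each conferencing link at no more than a fraction $1/K$ of its rate.

### C. Alternating Relays

Divide the block into two fixed slots of positive fractions $\tau_1+\tau_2=1$, with the unit power constraint in each. Let relay $i$ have SNR $\gamma_i^{(u)}$ in slot $u$. Alternating relaying as in [14] corresponds to each relay having zero SNR in the slot in which it transmits, with $c_{id}$ the average rate of its link. Define
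$$\widehat C_{\rm alt}=\min_\Omega\Big\{c(\Omega)+\sum_{u=1}^2\tau_u\,\mathcal C\big(\widehat\gamma^{(u)}(\Omega^c)\big)\Big\}.$$

**Proposition 3.1.** *The capacity of this network satisfies*
$$\widehat C_{\rm alt}-\log\log N-5\log(2\widehat C_{\rm alt}+3)-11\le C\le\widehat C_{\rm alt}+\log\log N+6.$$

*Proof.* For the upper bound, perform step $\ell$ in the proof of Theorem 3.1 once for the coordinates of each slot, with SNR $eL\widehat\gamma^{(u)}(D_\ell)/\tau_u$. The exponents lost in these steps again total at most $n$. The density bound of Lemma 3.2 applies slot by slot, and the result grows by at most $\sum_u\tau_u\log(1/\tau_u)<1$.

For the lower bound, choose $b$ as in Theorem 3.2, with $\phi=\sum_u\tau_u\mathcal C(\widehat\gamma^{(u)}(\cdot))$. The polymatroid of a sum is the sum of the polymatroids [23]. Hence $b=\sum_u\tau_ub^{(u)}$, where $b^{(u)}$ satisfies the hypothesis of Lemma 3.5 for slot $u$.

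Use that lemma with $K_u=\lfloor\max\{\widehat C_{\rm alt},b^{(u)}([N])\}\rfloor+2$, and include the slot index in $Q$. The rest of the proof is unchanged, and concavity gives $\sum_u\tau_u\log(K_u+1)\le\log(2\widehat C_{\rm alt}+3)$. ∎

## IV. The Chain of Relays

Let $\gamma_i=\gamma>0$, let $c_{i,i+1}=c_{i+1,i}=c$ for $i<N$, and let $c_{Nd}=c$. There are no other links. The cut-set bound is $\min\{c,\mathcal C(N\gamma)\}$. Define
$$\Gamma=N\gamma\min\Big\{1,\frac c{\log N}\Big\},\qquad C_{\rm ch}=\min\{c,\mathcal C(\Gamma)\}.$$

**Theorem 4.1.** *The capacity of the chain satisfies $C_{\rm ch}-6\le C\le C_{\rm ch}+8$. The lower bound is achieved with one-side conferencing.*

Both bounds are trivial for $c<1$, so we assume $c\ge1$.

### A. Capacity Upper Bound

Fix a deterministic code, and let $X$ again denote the codeword. Let $\Pi_i$ list all symbols exchanged between relays $i$ and $i+1$, with $\Pi_N$ the symbols sent to $d$.

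Extend the chain to all integers with dummy relays of SNR $\gamma$ that ignore their observations. Those on the left are silent, and those on the right forward $\Pi_N$. Then $\Pi_i$ is constant for $i\le0$, and $H(\Pi_i)\le2nc$ for all $i$.

For an interval $J=(a,b]$ of length $t$, let $\widetilde S_J$ be $\sum_{i\in J}Z_i$ plus independent $\mathcal{CN}(0,tI_n)$ noise. Put
$$D(J)=I(\widetilde S_J;\Pi_a,\Pi_b|X).$$
This vanishes unless $J$ meets $[N]$. Let $A_k$ be the sum of $D(J)$ over all intervals of length $33^k$. The next lemma says that the links cannot keep track of the noise sums at all scales at once.

**Lemma 4.1.** *There is $k\ge0$ with $33^k\le\sqrt N$ and $A_k\le238\,nNc/\log N$.*

*Proof.* See Appendix B. ∎

Let $t=33^k$. One of the $t$ partitions of the integers into intervals of length $t$ has $\sum_JD(J)\le A_k/t$. Take its intervals that meet $[N]$ as the parties. Their joint transcript $\Pi$ includes $\Pi_N$.

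Let $s=952\,\gamma Nc/\log N$, $V=\sqrt s\,X+W$, and $\theta=\gamma t/s$. Then $\theta\le1/4$. Let $P'(\pi|V)$ be the law of the transcript when every party simulates its observations from $V$, as in Lemma 3.1 but without the coin toss.

Fix the codeword $x$ and a transcript $\pi$. In the notation of that lemma,
$$P(\pi|x)=\prod_Jh_J,\qquad P'(\pi|V)=\prod_J\mathcal T_\theta f_J(W).$$
The function $\rho_J=\mathcal T_{1/2}f_J/h_J$ is the density of $\widetilde S_J/\sqrt{2t}$ given $(x,\pi)$, relative to the standard Gaussian law. Let $\kappa_J=\mathbb E[\rho_J\log\rho_J]$ be the corresponding relative entropy. It depends on $\pi$ only through the two endpoints of $J$, so its average over $(X,\Pi)$ is $D(J)$.

Jensen's inequality gives $\mathbb E\rho_J^{1-2\theta}\ge e^{-2\theta\kappa_J}$. Since $\mathcal T_\theta f_J=h_J\mathcal T_{2\theta}\rho_J$, (3) yields
$$\mathbb E\log\mathcal T_\theta f_J(W)\ge\log h_J-\frac{2\theta}{1-2\theta}\kappa_J\ge\log h_J-4\theta\kappa_J .$$
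Summing over $J$ and averaging, we obtain
$$H(\Pi|V)\le-\mathbb E\log P'(\Pi|V)\le H(\Pi|X)+4\theta A_k/t\le H(\Pi|X)+n .$$
As $V-X-\Pi$ is a Markov chain,
$$I(X;\Pi)\le I(X;V)+H(\Pi|V)-H(\Pi|X)\le n\,\mathcal C(s)+n .$$
By Fano's inequality, $C\le\mathcal C(\gamma Nc/\log N)+\log952+1$. Together with the cut-set bound, this proves $C\le C_{\rm ch}+8$.

### B. Achievable Rate

The first half of the chain spends up to half of its link rate on combining. The second half spends at most one nat, so that it can carry nearly the whole message.

Let $\Lambda=c+\log(15N)$, $M_1=\lceil2\Lambda/c\rceil$, $M_2=\lceil\Lambda\rceil$, and
$$G_j=\min\{e^c-1,\ N\gamma/(4M_j)\},\qquad j=1,2.$$
In half $j$, select $M_j$ disjoint intervals of $\lfloor N/(2M_j)\rfloor$ relays each. For every symbol, one interval is chosen uniformly. Its relays add noise to reduce their total weight to $G_j$, and apply Lemma 3.4 with the rightmost relay as the owner. If $N<2M_j$, then $G_j\le\gamma$, and a single relay of that half is used instead, with no transmission.

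This uses rate at most $\Lambda/M_1\le c/2$ in the first half and $\Lambda/M_2\le1$ in the second. Also $M_2\le2\Lambda\le cM_1$, so $G_2\ge G_1/c$.

Apply Lemma 3.3 to the forward links, with $K=1$ and $m=2$. The resulting value for a set $\Omega$ is bounded below as follows.

1. If $\Omega$ is empty, it is at least $\mathcal C(G_1/4)-2$.
2. If $\max\Omega$ is in the first half, it is at least $c/2+\mathcal C(G_2/4)-2$. This is at least $\mathcal C(G_1/4)-2$, because $c/2\ge\log c$.
3. If $\max\Omega$ is in the second half, it is at least $c-3$.

Since $\log(15N)\le4\log N$, we have $M_1\le11\max\{1,(\log N)/c\}$. Thus $\mathcal C(G_1/4)\ge C_{\rm ch}-\log44$, and the rate is at least $C_{\rm ch}-6$. All transmissions go toward $d$. Theorem 4.1 is proved. ∎

*Remark 4.1.* Take $N\ge16$, $c=\log\log N$ and $N\gamma=(\log N)/c$. Then $\lambda_i\ge1$ for all $i$, and
$$\log\log N-\log\log\log N\le\widehat C=\overline C\le\log\log N .$$
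However, $\Gamma=1$, so $C\le9$. The coefficient of $\log\log N$ in Theorem 3.2 therefore cannot be reduced.

*Remark 4.2.* Suppose that the chain comes within $\delta$ of the full-cooperation rate $\mathcal C(N\gamma)$, and that $N\gamma\ge2e^{\delta+8}$. Theorem 4.1 then forces $c\ge\frac12e^{-\delta-8}\log N$. The conferencing rate must grow like $\log N$ even if the message rate stays bounded.

## V. Examples

### A. How Much Conferencing Is Needed

Let $\gamma_i=1$ and $c_{id}=\mathcal C(N)/N$. Connect the relays in a ring with link rate $N^{-\alpha}$, where $0\le\alpha\le1$. Every relay has max-flow
$$\lambda=\min\{\mathcal C(N),\ 2N^{-\alpha}+\mathcal C(N)/N\}.$$
Concavity in $|\Omega|$ gives $\overline C=\mathcal C(N)$ and $\widehat C=\mathcal C(N\min\{1,\lambda\})$. Hence
$$C=(1-\alpha)\log N+O(\log\log N).$$
The conferencing rate determines the capacity to first order, although the cut-set bound does not depend on it.

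### B. One-Side versus Two-Side Conferencing

Take $N$ relays, called leaves, with SNR $\gamma=N^{-1/2}$ and $c_{id}=r/N$, where $r=\mathcal C(\sqrt N)$. Add a hub with zero SNR and no link to $d$. The hub is joined to each leaf at rate $2$ in both directions.

**Proposition 5.1.** *In this network $C\ge r-1$, whereas one-side codes achieve at most $r-(1-o(1))\log\log N$.*

*Proof.* Each leaf quantizes with unit noise, at rate $\log(2+\gamma)<2$. The hub decodes at rate $\mathcal C(N\gamma/2)\ge r-1$, and returns one $N$-th of the message to each leaf for forwarding.

For a one-side code, let $S$ be the set of leaves that transmit to the hub, and let $|S|=\epsilon N$. Along a subsequence of codes, $S$ is fixed. The other leaves have outgoing rate $r/N$. Applying Lemma 3.1 to them individually with $s=1$ loses an exponent of at most $n\gamma r\le n$. Lemma 3.2 then gives
$$R\le2+\log(2+\epsilon\sqrt N).\tag{4}$$

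Alternatively, make the outputs of the leaves outside $S$ uniform, which loses an exponent of $n(1-\epsilon)r$. The hub now has no effect on the destination and can be deleted. Applying Lemma 3.1 to the leaves of $S$ with $s=1$ gives
$$R\le(1-\epsilon)r+2+\log2 .\tag{5}$$

Use (4) if $\epsilon<(\log r)/r$, and (5) otherwise. For large $N$, we obtain $R\le r-\log r+\log\log r+3$. Finally, $\log r=\log\log N-O(1)$. ∎

## VI. Conclusion

For the single-antenna Gaussian diamond channel with an orthogonal second hop and symmetric conferencing links, we approximated the capacity on every topology by discounting each relay's SNR by its max-flow. The error is $O(\log\log N)$ for polynomially bounded SNRs, and the chain shows that this order is optimal for the formula. One-side conferencing is nearly optimal on the chain, but not in general.

The constants were not optimized, and the improvement over the $\log N$ gap is asymptotic. We do not know whether $\log\log N$ is needed in the upper bound. Asymmetric conferencing rates, and an $O(\log\log N)$ approximation valid at all SNRs, remain open.

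## Appendix A: Proof of Lemma 3.5

**Tree packing.** We use the following theorem of Bang-Jensen, Frank and Jackson [24]. In a directed multigraph in which every node has equal in- and out-degree, for every root and every integer $k\ge1$, there are $k$ arc-disjoint arborescences with that root, not necessarily spanning, such that each other node $v$ lies in at least $\min\{k,\lambda(v)\}$ of them. Here $\lambda(v)$ is the maximum number of arc-disjoint paths from the root to $v$.

For rational rates with common denominator $k$, replace each undirected edge $ij$ by $kc_{ij}$ arcs in each direction, take $d$ as the root, and give each arborescence weight $1/k$. Real rates follow by compactness. We obtain trees $T$ containing $d$, with weights $y_T\ge0$, such that
$$\sum_Ty_T\le1,\qquad\sum_{T\ni ij}y_T\le2c_{ij},\qquad w_i:=\sum_{T\ni i}y_T\ge\min\{1,\lambda_i\}.\tag{6}$$

**Levels.** Relays with $b_i=0$ only forward. Number the others so that $\widehat\gamma_i/b_i$ is nondecreasing, and let $t_i=b_1+\dots+b_i\le K$. Then
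$$e^{t_i}-1\le\widehat\gamma_1+\dots+\widehat\gamma_i\le t_i\widehat\gamma_i/b_i .$$
Since $(e^t-1)/t\ge e^t/(1+t)$,
$$\widehat\gamma_i\ge b_ie^{t_i}/(K+1).\tag{7}$$

For $1\le k\le K$, let $b_{ik}$ be the length of $[t_{i-1},t_i]\cap[k-1,k]$. Thus $\sum_kb_{ik}=b_i$ and $\sum_ib_{ik}\le1$. Put
$$\Lambda=K+\log(15N),\qquad p=\frac1{2K^2\Lambda}\le\frac1{40},\qquad\sigma_k=\frac{p\,e^{k-1}}{K+1},\qquad g_{ik}=\frac{b_{ik}\sigma_k}{p\,w_i}.$$
By (6) and (7), $\sum_kg_{ik}\le\gamma_i$. Relay $i$ can therefore split its observation into *pieces* $\sqrt{g_{ik}}X+Z_{ik}$ with independent standard noises. To do so, it forms $aY_i+\mathcal{CN}(0,I-aa^{\mathsf T})$, where $a_k=\sqrt{g_{ik}/\gamma_i}$. We call $g_{ik}$ the weight of the piece.

**Clusters.** Fix a level $k$. A piece with $g_{ik}>\sigma_k$ is degraded to weight $\sigma_k$ and forms a cluster by itself. This cluster is owned by relay $i$ and is active with probability $b_{ik}$.

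The other pieces are clustered separately in each tree $T$, working from the leaves toward $d$. A relay considers its own piece and the bundles passed up by its children, each of weight at most $\sigma_k$. It merges them one at a time and closes a cluster whenever the weight reaches $\sigma_k$. It passes the remainder to its parent as one bundle.

A cluster closed at a relay has weight in $[\sigma_k,2\sigma_k)$. Its owner is drawn from its members in proportion to their weights. Each bundle reaching $d$ becomes a cluster owned by $d$. The edges traversed by the members of a cluster form a subtree, and these subtrees are edge-disjoint within $T$. Each cluster of $T$ is active with probability $py_T$.

All activations and choices of owner are independent, and together they form $Q$. A piece lying in more than one active cluster is withheld from all of them. Each active cluster applies Lemma 3.4 to its remaining pieces, if any. No piece is used twice, so the virtual observations have independent noises given $Q$.

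**Link usage.** Since $1+2\sigma_k\le e^K$, each sum costs less than $\Lambda$ on each edge it uses. By (6), the total load on edge $ij$ is at most $K\cdot2c_{ij}\,p\Lambda=c_{ij}/K$.

**Performance.** Fix $S\subseteq[N]$. Let $\sigma_k\xi_k'$ be the total weight of the active level-$k$ clusters owned by $S\cup\{d\}$, and let $\sigma_k\xi_k$ be the same total after withholding. Put $\mu_k=\mathbb E\xi_k'$ and $\beta_k=\sum_{i\in S}b_{ik}$.

Piece $(i,k)$ contributes an expected weight $b_{ik}\sigma_k$ to the active clusters. Since owners are drawn in proportion to weight,
$$\beta_k\le\mu_k\le1 .$$
Each relay-owned cluster has weight at least $\sigma_k$, so taking $S=[N]$ gives $\mathbb E\,m\le K$.

The variable $\xi_k'$ is a sum of independent terms in $[0,2]$, and $e^{-z}\le1-0.43z$ on $[0,2]$. Hence
$$\mathbb Ee^{-\xi'_k}\le e^{-0.43\mu_k}\le1-0.34\mu_k .$$
Given that a cluster is active, and given its owner, each member is withheld with probability at most $p$. Therefore $\mathbb E(\xi_k'-\xi_k)\le p\mu_k$, and
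$$\mathbb Ee^{-\xi_k}\le1-0.34\mu_k+p\mu_k\le e^{-\beta_k/4}.$$

Let $\Xi=\sum_ke^k\xi_k$. The levels are independent and $\beta_k\le1$, so for every integer $j\ge1$,
$$\mathbb E\exp(-e^{-j}\Xi)\le\prod_{k\ge j}\mathbb Ee^{-\xi_k}\le\exp\big(-(b(S)-j+1)^+/4\big).$$
On the other hand,
$$\sum_{j\ge1}\big(1-\exp(-e^{-j}\Xi)\big)\le\int_0^\infty\min\{1,e^{-v}\Xi\}\,dv\le1+\mathcal C(\Xi).$$
Taking expectations gives
$$1+\mathbb E\,\mathcal C(\Xi)\ge\int_0^{b(S)}(1-e^{-v/4})\,dv\ge b(S)-4 .$$

Finally, $s(S)=\frac12\sum_k\sigma_k\xi_k$, so $s(S)/(K+1)=\Xi/F$, where
$$F=4eK^2(K+1)^2\Lambda\le8e(K+1)^5\log N .$$
Here we used $\Lambda\le2(K+1)\log N$. The lemma follows from $\mathcal C(\Xi/F)\ge\mathcal C(\Xi)-\log F$ and $5+\log(8e)<9$. ∎

## Appendix B: Proof of Lemma 4.1

All information quantities below are conditioned on $X$. We write $Z_J=(Z_i)_{i\in J}$. The product property has two consequences:

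1. Given $\Pi_i$, the noises and transcripts to the left of link $i$ are independent of those to its right. In particular, $(\Pi_i)$ is a Markov chain.
2. Given $(\Pi_a,\Pi_b)$, the noises in $(a,b]$ are independent of the noises and transcripts outside.

Let $J=(a,b]$ have length $33u$, where $u=33^{k-1}$ and $k\ge1$. Divide it into consecutive intervals $J_1,\dots,J_5$ of lengths $u,15u,u,15u,u$, and write $J_3=(p,q]$.

For $j=1,3,5$, let $\overline S_j$ be $\widetilde S_{J_j}$ plus independent $\mathcal{CN}(0,10uI_n)$ noise. The artificial noises in these three variables have total variance $33u$. We may therefore take $\widetilde S_J$ to be a function of $(Z_{J_2},Z_{J_4},\overline S_1,\overline S_3,\overline S_5)$, and bound $D(J)$ by the chain rule in this order.

By property 1, the term of $Z_{J_2}$ satisfies
$$\begin{aligned}I(Z_{J_2};\Pi_a,\Pi_b)&=I(Z_{J_2};\Pi_a)+I(Z_{J_2},\Pi_a;\Pi_b)-I(\Pi_a;\Pi_b)\\&\le I(Z_{J_2};\Pi_a)+\big[I(\Pi_p;\Pi_b)-I(\Pi_a;\Pi_b)\big].\end{aligned}\tag{8}$$
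Similarly, the term of $Z_{J_4}$ is at most
$$\begin{aligned}I(Z_{J_4};\Pi_a,Z_{J_2},\Pi_b)&\le I(Z_{J_4};\Pi_p,\Pi_b)\\&\le I(Z_{J_4};\Pi_b)+\big[I(\Pi_p;\Pi_q)-I(\Pi_p;\Pi_b)\big].\end{aligned}\tag{9}$$

By property 2, the term of $\overline S_j$ is at most its mutual information with the two transcripts at the ends of $J_j$. After normalization, $\overline S_j$ is obtained from $\widetilde S_{J_j}$ through the channel $\mathcal T_{1/6}$. By the Gaussian logarithmic Sobolev inequality [22], $\mathcal T_\theta$ multiplies relative entropy with respect to the standard Gaussian law by at most $\theta$. This term is therefore at most $D(J_j)/6$.

Summing over all $J$ of length $33^k$ that meet $[N]$ gives
$$A_k\le\tfrac12A_{k-1}+E_k,\tag{10}$$
where $E_k$ collects the right-hand sides of (8) and (9).

Let $k_0=\lfloor\log_{33}\sqrt N\rfloor$. We sum the four nonnegative terms in (8) and (9) over $1\le k\le k_0$, holding one link fixed in each case.

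- For fixed $a$, the intervals $J_2=(a+u,a+16u]$ are disjoint for different $k$. Their noises are independent, so the terms $I(Z_{J_2};\Pi_a)$ sum to at most $H(\Pi_a)$.
- For fixed $b$, the terms $I(Z_{J_4};\Pi_b)$ likewise sum to at most $H(\Pi_b)$.
- For fixed $b$, the bracket in (8) is the decrease of the nonincreasing function $v\mapsto I(\Pi_{b-v};\Pi_b)$ over $[17u,33u]$. These ranges are disjoint for different $k$, so the sum is at most $H(\Pi_b)$.
- For fixed $p$, the bracket in (9) is the decrease of $v\mapsto I(\Pi_p;\Pi_{p+v})$ over $[u,17u]$. Its sum is at most $H(\Pi_p)$.

All links that occur have index below $2N$, and those with nonpositive index have zero entropy. Hence $\sum_kE_k\le4\cdot2N\cdot2nc=16nNc$. Also $A_0\le nN\log2\le nNc$. Summing (10) gives
$$\sum_{k=0}^{k_0}A_k\le34\,nNc .$$
Since $k_0+1\ge(\log N)/7$, the lemma follows. ∎
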